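# A FAMILY OF SCALE-FREE LINE SEARCH AND TRUST REGION ALGORITHMS WITH OPTIMAL WORST-CASE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, with exact derivatives and exact arithmetic, of a function that is bounded below and has a Lipschitz continuous Hessian. We first give conditions on the step under which a trust region algorithm with the usual ratio test reaches $\|\nabla f\|\le\varepsilon$ in $O(\varepsilon^{-3/2})$ evaluations. The conditions involve neither $\varepsilon$ nor the Lipschitz constant, yet the leading term of the bound is optimal in both. Two optional rules add second order guarantees and quadratic local convergence. Next, we show that the conditions can be met along a single direction, which is determined by the current gradient and Hessian and is invariant under rescaling. An Armijo search along this direction, keeping no information between iterations, needs $O(\varepsilon^{-3/2})$ iterations. Finally, when the Hessian is also bounded, we prove that the Steihaug–Toint step with a constant forcing term needs $O(\varepsilon^{-12/7}\log(1/\varepsilon))$ evaluations in any dimension. Averaging its inner iterates lowers the exponent to $3/2$.

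## 1. Introduction.

We are concerned with the number of iterations that Newton-type algorithms need on the problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

Throughout, $f$ is twice continuously differentiable and bounded below, and its Hessian satisfies

$$\|H(x)-H(y)\|\le M\|x-y\|^\nu\quad\text{for all }x,y, \tag{1.2}$$

with $M>0$ and $\nu\in(0,1]$. No algorithm below uses $M$ or $\nu$. In this introduction $\nu=1$.

Shultz, Schnabel and Byrd [1985], hereafter SSB, placed line search, dogleg and optimal-step algorithms in one family. They showed that three conditions on the step give first order, second order and quadratic convergence. Their conditions are scale-free, in that they are unchanged when the units of $f$ or $x$ are changed. Their theory leaves open whether the simple members of the family, particularly the line searches, can be as fast globally as any other second derivative method.

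The standard for that comparison is now known. Let $F=f(x_0)-\inf f$. Cubic regularization finds a point with gradient norm at most $\varepsilon$ in $O(FM^{1/2}\varepsilon^{-3/2})$ iterations (Nesterov and Polyak [2006]). In high dimension, no algorithm that evaluates $f$ and its derivatives can improve on this order (Carmon, Duchi, Hinder and Sidford [2020]). Newton's method, with or without a trust region, can need essentially $\varepsilon^{-2}$ iterations, as steepest descent does (Cartis, Gould and Toint [2010], [2018]).

We show that the SSB family contains algorithms of the optimal order, and that one of them is a line search. The reason is that two classical requirements are compatible. One is that the angle between the step and the negative gradient be bounded away from 90 degrees. The other is that the step reduce the residual of the Newton equation by a fixed factor. For every gradient and Hessian, however ill-conditioned, either one step meets both requirements with absolute constants, or some direction meets the first and has nonpositive curvature.

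Earlier methods of this order obtain a scale from outside the current gradient and Hessian, in one of three ways.

- Some adapt a regularization weight or alter the trust region mechanism, so that the trial steps follow a curve. See Cartis, Gould and Toint [2011], Curtis, Robinson and Samadi [2017], and Hamad and Hinder [2022].
- Some use $\varepsilon$ in computing the step. These include the line searches of Royer and Wright [2018] and Liu and Roosta [2022], and the trust region method of Curtis, Robinson, Royer and Wright [2021].
- Some shift the Hessian by about $(\sigma\|g\|)^{1/2}$, where $\sigma$ estimates $M$. See Mishchenko [2023] for convex problems, and Gratton, Jerad and Toint [2025] (with a logarithmic loss) and Zhou et al. [2025] for general ones.

Our proofs borrow from the last group the device of counting separately the steps that reduce $f$ and those that reduce the gradient. Sirotenko [2026] gives a recent analysis of simple trust region schemes under Hölder conditions. We know of no earlier optimal bound for a line search whose direction is a scale-free function of the current gradient and Hessian. Nor do we know of an earlier dimension-free exponent below 2 for the unregularized step of Steihaug [1983] and Toint [1981] with the usual ratio test.

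Section 2 contains the general algorithm, the new conditions and the main theorem. Section 3 shows that two of the SSB conditions have to be weakened. The search direction is constructed in § 4, and § 5 treats conjugate gradient steps.

Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean norm, and $\ln^+t=\max\{0,\ln t\}$.
- $g(x)$ is the gradient of $f$, and $f_k,g_k,H_k$ are values at $x_k$.
- For symmetric $B$ with least eigenvalue $\lambda_1(B)$, we put $\omega(B)=\max\{0,-\lambda_1(B)\}$ and $\omega_k=\omega(H_k)$.
- $\operatorname{pred}(p)=-g^Tp-\frac12p^TBp$ is the decrease of the quadratic model with data $g,B$.

## 2. Complexity of a general trust region algorithm.

The algorithm uses a step function $p(g,B,\Delta)$ with $0<\|p\|\le\Delta$, which we leave unspecified for now. The index $k$ counts all trials, including rejected ones. Each trial costs at most one evaluation of $f$, $g$ and $H$.

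**ALGORITHM 2.1.** Choose $\eta\in(0,1)$, $x_0$ and $\Delta_0>0$. For $k=0,1,\dots$:

1. (Optional Newton rule.) If $H_k$ is positive definite and
$$2\|g_k\|\,\|H_k^{-1}g_k\|^2\le\Delta_k\,g_k^TH_k^{-1}g_k, \tag{2.1}$$
make the *Newton trial* $p_k=-H_k^{-1}g_k$.
2. If no Newton trial is made, make the *basic trial* $p_k=p(g_k,H_k,\Delta_k)$.
3. Put $s_k=\|p_k\|$, $\operatorname{pred}_k=\operatorname{pred}(p_k)$ and $\operatorname{ared}_k=f_k-f(x_k+p_k)$. If $\operatorname{ared}_k<\eta\operatorname{pred}_k$, reject the trial and set $x_{k+1}=x_k$, $\Delta_{k+1}=\Delta_k/2$.
4. Otherwise set $x_{k+1}=x_k+p_k$. Take $\Delta_{k+1}=s_k$ after a Newton trial, $\Delta_{k+1}=2\Delta_k$ after a basic trial with $s_k=\Delta_k$, and $\Delta_{k+1}=\Delta_k$ after any other.

This is an instance of the SSB schema. In particular, that schema allows the radius to be reduced to the length of the last Newton step.

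For comparison, the SSB conditions are the following, with positive constants $\bar c_1,\sigma_1,\bar c_2$.

*Condition 1.* $\operatorname{pred}(p)\ge\bar c_1\|g\|\min\{\Delta,\sigma_1\|g\|/\|B\|\}$.

*Condition 2.* $\operatorname{pred}(p)\ge\bar c_2\,\omega(B)\Delta^2$.

*Condition 3.* $p=-B^{-1}g$ whenever $B$ is positive definite and $\|B^{-1}g\|\le\Delta$.

We replace them by the conditions below, in which $c\in(0,1]$, $\theta\in(0,1)$ and $\Lambda\ge1$ do not depend on $g,B,\Delta$.

*Condition 4.* $\operatorname{pred}(p)\ge c\|g\|\,\|p\|$.

*Condition 5.* Either $\|p\|=\Delta$ or $\|g+Bp\|\le\theta\|g\|$.

*Condition 6.* $\|g+Bp\|\,\|p\|\le\Lambda\operatorname{pred}(p)$.

*Condition 7.* If $\omega(B)\Delta>\|g\|$, then $\|p\|=\Delta$ and $\operatorname{pred}(p)\ge c\,\omega(B)\Delta^2$.

Condition 4 asks for a decrease proportional to the length of the step. Condition 5 makes every interior step an inexact Newton step in the sense of Dembo, Eisenstat and Steihaug [1982]. Condition 6 limits the growth of the gradient. Condition 7 is needed only for second order results. It calls for negative curvature only when that curvature dominates the gradient; Curtis, Lubberts and Robinson [2018] use a related comparison. The algorithm stops if $g_k=0$, except that under Condition 7 it continues while $\omega_k>0$.

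Conditions 4 and 5 imply Condition 1, since an interior step has $\|B\|\,\|p\|\ge(1-\theta)\|g\|$. Newton trials also satisfy Condition 1. Thus, when $H$ is bounded, SSB's Theorem 2.2(I) still gives $g_k\to0$.

**THEOREM 2.2.** *Let $f$ be bounded below and satisfy (1.2). Apply Algorithm 2.1, with or without the Newton rule, using a step function that satisfies Conditions 4, 5 and 6. For $\rho>0$ put*

$$K(\rho)=1+\frac{F}{M\rho^{2+\nu}}+\ln^+\frac{\|g_0\|}{M\rho^{1+\nu}}+\ln^2\frac{\Delta_0}{\rho}.$$

*There is a constant $C$, depending only on $c,\theta,\Lambda,\eta,\nu$, such that the following hold.*

I. *For every $\rho>0$, some $k\le CK(\rho)$ has $\|g_k\|\le M\rho^{1+\nu}$.*

II. *If Condition 7 also holds, then for every $\rho>0$ some $k\le CK(\rho)$ has both $\|g_k\|\le M\rho^{1+\nu}$ and $\omega_k\le M\rho^\nu$. If moreover $x_k\to x_*$, then $g(x_*)=0$ and $H(x_*)$ is positive semidefinite.*

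III. *Suppose the Newton rule is used, and $x_*$ is a limit point with $g(x_*)=0$ and $H(x_*)$ positive definite. Then $x_k\to x_*$ with q-order at least $1+\nu$.*

For $\nu=1$, the choice $\rho=(\varepsilon/M)^{1/2}$ in part I gives the optimal leading term $FM^{1/2}\varepsilon^{-3/2}$. By part II, the tests $\|g_k\|\le\varepsilon$ and $\lambda_1(H_k)\ge-\varepsilon_H$ are met together with leading term

$$F\max\{M^{1/2}\varepsilon^{-3/2},\,M^2\varepsilon_H^{-3}\}.$$

One run satisfies these bounds for all tolerances and all valid pairs $(M,\nu)$.

*Proof.* All parts use two consequences of (1.2):

$$\|g(x_k+p_k)-g_k-H_kp_k\|\le Ms_k^{1+\nu},\qquad|\operatorname{ared}_k-\operatorname{pred}_k|\le Ms_k^{2+\nu}. \tag{2.2}$$

A Newton trial has $2\operatorname{pred}_k=g_k^TH_k^{-1}g_k\le\|g_k\|s_k$. Hence (2.1) gives

$$\operatorname{pred}_k\ge\|g_k\|s_k^2/\Delta_k,\qquad s_k\le\Delta_k/2. \tag{2.3}$$

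*Proof of I and II.* Replace $f(x)$ by $f(\rho x)/(M\rho^{2+\nu})$, and divide all iterates, steps and radii by $\rho$. The tests in the algorithm and Conditions 4–7 are unaffected, so we may assume $M=\rho=1$.

Suppose that none of $x_0,\dots,x_N$ has the asserted property. Then for each $k\le N$, either $\|g_k\|>1$, or Condition 7 is in force and $\omega_k>1$. We count the trials $k<N$. Put

$$E=1+F+\ln^2\Delta_0,\qquad\delta_k=\min\{1,\Delta_k\},$$

and define $a\in(0,1)$ by $a^\nu=\min\{(1-\eta)c,(1-\theta)/2\}$. Implied constants depend only on $c,\theta,\Lambda,\eta,\nu$.

Every basic trial satisfies

$$\operatorname{pred}_k\ge c\,\delta_ks_k,\qquad\text{and}\qquad\|g_k\|\ge\delta_k\ \text{ if }s_k<\Delta_k. \tag{2.4}$$

If $\|g_k\|\ge\delta_k$, this follows from Condition 4. Otherwise $\omega_k>1$, so $\omega_k\Delta_k>\|g_k\|$. Condition 7 then gives $s_k=\Delta_k$ and $\operatorname{pred}_k\ge c\Delta_k^2$, which proves (2.4).

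Every trial with $\Delta_k\le a$ is accepted. Indeed, $\operatorname{pred}_k\ge cs_k^2$ for such a trial. For a basic trial this follows from (2.4). For a Newton trial it follows from (2.3), because $\omega_k=0$ forces $\|g_k\|>1$. By (2.2),

$$|\operatorname{ared}_k-\operatorname{pred}_k|\le a^\nu s_k^2\le(1-\eta)\operatorname{pred}_k .$$

An accepted Newton trial has $s_k>1$. Otherwise $\|g_{k+1}\|\le s_k^{1+\nu}\le1$ and $\omega_{k+1}\le s_k^\nu\le1$, contrary to the choice of $N$.

Call a trial *shrinking* if it is rejected or is a Newton trial. Only these trials reduce the radius, and we have shown that they satisfy

$$\Delta_k>a,\qquad a/2<\Delta_{k+1}\le\Delta_k/2. \tag{2.5}$$

Call an accepted basic trial

- *long* if $s_k\ge a/4$,
- *initial* if $s_k=\Delta_k<a/4$,
- *short* if $s_k<\min\{\Delta_k,a/4\}$.

We bound the four classes in turn.

*Long trials.* The sum of $\operatorname{pred}_k$ over accepted trials is at most $F/\eta$. By (2.4), a long trial has $\operatorname{pred}_k\ge cas_k/4\ge ca^2/16$. Therefore

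$$\sum_{\rm long}(1+s_k)=O(F). \tag{2.6}$$

*Initial trials.* By (2.5), the radius stays above $a/2$ once it has been reduced. So all initial trials precede the first shrinking trial. Each doubles the radius, so there are at most $1+|\log_2\Delta_0|$ of them, and each has $\Delta_0\le s_k<1$.

*Shrinking trials.* Let $y_k=\log_2(2\Delta_k/a)$ and $\Psi_k=\max\{0,y_k\}^2$. At a shrinking trial, $y_k>1$ and $y_{k+1}\le y_k-1$. Hence $\Psi$ falls by at least $2y_k-1\ge y_k$. Initial and short trials leave $\Psi$ unchanged. A long trial raises it only if $s_k=\Delta_k$, and then by $O(1+s_k)$. By (2.6),

$$\sum_{\rm shrinking}y_k\le\Psi_0+O(F)=O(E). \tag{2.7}$$

Thus $O(E)$ trials are not short. Condition 6 has not yet been used.

*Short trials.* Put $\bar\theta=(1+\theta)/2$. A short trial has $s_k<\delta_k\le\|g_k\|$ by (2.4). Condition 5 and (2.2) give

$$\|g_{k+1}\|\le\theta\|g_k\|+a^\nu s_k\le\bar\theta\|g_k\|. \tag{2.8}$$

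Let $\Gamma_k=\ln^+\big(\|g_k\|/(\bar\theta\delta_k)\big)$. At a short trial, $\Gamma_k\ge\ln(1/\bar\theta)$ and $\delta_{k+1}=\delta_k$. So $\Gamma$ falls by at least $\ln(1/\bar\theta)$.

It remains to bound the increases of $\Gamma$. A rejection raises it by at most $\ln2$. After an accepted Newton trial, $\delta_{k+1}=1$ and $\|g_{k+1}\|\le\Delta_k^2$, so $\Gamma_{k+1}=O(y_k)$. After a long or initial trial, Condition 6 and (2.2) give

$$\|g_{k+1}\|\le\Lambda\operatorname{pred}_k/s_k+s_k^{1+\nu},$$

while $\delta_{k+1}\ge\min\{1,s_k\}$. Hence

$$\Gamma_{k+1}=O(1+\operatorname{pred}_k+|\ln s_k|).$$

Here $|\ln s_k|=O(1+s_k)$ for a long trial, and $|\ln s_k|\le|\ln\Delta_0|$ for an initial one. By (2.6), (2.7) and the count of initial trials, the increases of $\Gamma$ total $O(E)$.

The number of short trials is therefore $O(\Gamma_0+E)=O(\ln^+\|g_0\|+E)$. This proves the bounds in I and II.

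Finally, the bound in II may be applied from any index and with any $\rho$. It follows that $\liminf_k\max\{\|g_k\|,\omega_k\}=0$, which gives the statement about $x_*$.

*Proof of III.* Choose a closed ball about $x_*$ on which the eigenvalues of $H$ lie in $[m,m']$, with $m>0$. In this ball,

$$f(x)-f(x_*)\ge\tfrac m2\|x-x_*\|^2,\qquad\|g(x)\|\le m'\|x-x_*\|.$$

Every trial from the ball has $\operatorname{pred}_k>0$, which forces $s_k\le2\|g_k\|/m$.

Let $U$ be the part of the ball where $f\le f(x_*)+\tau$. For small $\tau>0$, no trial step from $U$ leaves the ball. Since $f_k$ is nonincreasing, the iterates remain in $U$ once they enter it. Since $x_*$ is a limit point, they do enter it, and $f_k\to f(x_*)$. Hence $x_k\to x_*$.

In the ball, both kinds of trial have $\operatorname{pred}_k\ge cms_k^2/2$. As $s_k\to0$, (2.2) shows that all late trials are accepted. Also, (2.1) holds whenever $\Delta_k\ge2\|g_k\|/m$. If Newton trials ceased, the radius would eventually be nondecreasing while $g_k\to0$, and (2.1) would hold again. So there are arbitrarily late Newton trials. After a sufficiently late one,

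$$2\|g_{k+1}\|/m\le2Ms_k^{1+\nu}/m\le s_k=\Delta_{k+1}.$$

All subsequent steps are therefore Newton steps, which converge with q-order $1+\nu$ under (1.2). □

## 3. Two conditions that cannot be retained.

Condition 7 is weaker in effect than Condition 2, and the rule (2.1) takes fewer Newton steps than Condition 3. The next result shows that neither original condition is compatible with Theorem 2.2. For Condition 3 this is essentially the observation of Cartis, Gould and Toint [2010]. The case of Condition 2 covers all the step selection strategies in § 5 of SSB.

**THEOREM 3.1.** *Fix a step function on $R^2$ that satisfies Condition 2 or Condition 3, and let $\Delta_0=1$. For every $\varepsilon\in(0,1/8]$ there is a smooth $f$ on which Algorithm 2.1 has $\|g_k\|>\varepsilon$ for all $k\le\varepsilon^{-2}$. The function and its first three derivatives are bounded on $R^2$, uniformly in $\varepsilon$.*

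*Proof.* Let $N=\lceil\varepsilon^{-2}\rceil$. We prescribe $g_k$ and $H_k$ as the algorithm runs, and set $f_0=0$ and $f_{k+1}=f_k-\operatorname{pred}_k$. Every trial is then accepted.

Under Condition 3, take

$$g_k=(-\varepsilon^2/2,\ 2\varepsilon)^T,\qquad H_k=\operatorname{diag}(\varepsilon^2,1).$$

With $\Delta_k=1$, the test (2.1) fails, because its left side is at least $\varepsilon$ and its right side is $17\varepsilon^2/4$. The basic step is the interior point $(1/2,-2\varepsilon)^T$. Thus the radius stays at 1, and $\operatorname{pred}_k=17\varepsilon^2/8$.

Under Condition 2, put $A=4/\bar c_2$ and take

$$g_k=(-A\varepsilon^2/\Delta_k,\ 2\varepsilon)^T,\qquad H_k=\operatorname{diag}(-A\varepsilon^2/\Delta_k^2,\ 1).$$

There are no Newton trials, so $\Delta_k\ge1$. If the first component of $p_k$ is $t\Delta_k$, then $|t|\le1$ and

$$4\varepsilon^2\le\operatorname{pred}_k\le A\varepsilon^2(t+t^2/2)+2\varepsilon^2 .$$

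It follows that $t\ge1/A$ and $\operatorname{pred}_k=O(\varepsilon^2)$.

In either case, the first coordinate $\xi_k$ of $x_k$ increases at each step by at least some $h>0$ independent of $\varepsilon$. Let $\chi$ be a smooth function on $R^2$ that equals 1 near the origin and vanishes outside the ball of radius $h/4$. Let $S$ be a smooth function on $R$ that equals 0 on $(-\infty,h/4]$ and 1 on $[h/2,\infty)$. Writing $\xi$ for the first coordinate of $x$, define

$$f(x)=-\sum_{k<N}\operatorname{pred}_kS(\xi-\xi_k)+\sum_{k\le N}\chi(x-x_k)\Big[g_k^T(x-x_k)+\tfrac12(x-x_k)^TH_k(x-x_k)\Big].$$

This function has the prescribed data at each $x_k$. At any point, at most one term of each sum is locally nonconstant. The data $g_k,H_k$ are uniformly bounded, and $\sum_k\operatorname{pred}_k=O(1)$. This gives the stated bounds, while $\|g_k\|\ge2\varepsilon$ for $k\le N$. □

## 4. New algorithms that use a single direction.

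We now construct a direction $d$, together with a largest permitted multiple $T\in\{1,\infty\}$, from $g\ne0$ and $B$ alone. Write $\omega=\omega(B)$. For $\mu>\omega$ put

$$u(\mu)=-(B+\mu I)^{-1}g,\qquad\phi(\mu)=\frac{\|g+Bu(\mu)\|}{\|g\|}=\frac{\mu\|u(\mu)\|}{\|g\|}.$$

The function $\phi$ is continuous and tends to 1 as $\mu\to\infty$. Let $\phi_0$ be its limit as $\mu\downarrow2\omega$. If $\omega=0$, then $\phi_0=\|Pg\|/\|g\|$, where $P$ is the orthogonal projector onto the null space of $B$. If $\omega>0$, let $v$ be a unit vector with $Bv=-\omega v$ and $g^Tv\le0$.

**ALGORITHM 4.1.** Scale-Free Direction.

(a) If $\phi_0<1/2$, choose $\mu>2\omega$ with $1/4\le\phi(\mu)\le1/2$. Set $d=u(\mu)$ and $T=1$.

(b) If $\phi_0\ge1/2$ and $\omega=0$, set $d=-Pg$ and $T=\infty$.

(c) If $\phi_0\ge1/2$ and $\omega>0$, set $d=u(2\omega)/\|u(2\omega)\|+2v$ and $T=\infty$.

In (a) one may take the smallest root of $\phi(\mu)=1/2$ above $2\omega$. With this choice, replacing $(g,B)$ by $(\alpha g,\alpha'B)$, where $\alpha,\alpha'>0$, multiplies the set $\{td:0<t\le T\}$ by $\alpha/\alpha'$. The Newton step scales in the same way.

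Choosing a shift that leaves a fixed fraction of the residual is the discrepancy principle, used by Hanke [1997] in a Levenberg–Marquardt method for ill-posed equations. The sum in (c) resembles the step in SSB's Lemma 4.3(iii). Finding $\mu$ may take several factorizations, but it is done only once at each iterate.

**LEMMA 4.2.** *For every finite $t\in(0,T]$, the step $p=td$ satisfies*

$$-g^Tp\ge\tfrac1{12}\|g\|\,\|p\|,\qquad\operatorname{pred}(p)\ge-\tfrac12g^Tp,\qquad\|g+Bp\|\,\|p\|\le18\operatorname{pred}(p). \tag{4.1}$$

*If $T=1$, then also $\|g+Bd\|\le\|g\|/2$.*

*Proof.* In case (a), the last assertion is the choice of $\mu$. Since $\mu>2\omega$,

$$-g^Td=d^T(B+\mu I)d\ge\tfrac\mu2\|d\|^2\ge\tfrac18\|g\|\,\|d\|.$$

For $t\le1$,

$$\operatorname{pred}(td)=(t-\tfrac12t^2)(-g^Td)+\tfrac12t^2\mu\|d\|^2\ge-\tfrac12g^Tp\ge\tfrac1{16}\|g\|\,\|p\|.$$

The vector $g+tBd$ is a convex combination of $g$ and $g+Bd$, so its norm is at most $\|g\|$. This proves (4.1).

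In case (b), $Bd=0$ and $-g^Td=\|d\|^2\ge\frac12\|g\|\,\|d\|$. All three inequalities follow.

In case (c), put $u=u(2\omega)$ and $w=u/\|u\|$. We have $\|g\|\le4\omega\|u\|$ and

$$-g^Tu=u^T(B+2\omega I)u\ge\omega\|u\|^2 .$$

Therefore $-g^Tw\ge\|g\|/4$. Since $Bu=-g-2\omega u$,

$$\|Bu\|^2=\|g\|^2+4\omega g^Tu+4\omega^2\|u\|^2\le\|g\|^2,\qquad w^TBw\le\frac{\|g\|}{\|u\|}-2\omega\le2\omega .$$

In particular $\|Bw\|\le4\omega$. Also $v^Tu=-v^Tg/\omega\ge0$. For $d=w+2v$ these facts give

$$\|d\|\le3,\qquad-g^Td\ge\tfrac14\|g\|,\qquad\|Bd\|\le6\omega,\qquad d^TBd\le-2\omega .$$

The first inequality of (4.1) follows, and so does $\operatorname{pred}(p)\ge-g^Tp+\omega t^2$. Finally,

$$\|g+Bp\|\,\|p\|\le\|g\|\,\|p\|+18\omega t^2\le18\operatorname{pred}(p).\qquad\square$$

The direction yields two step functions.

**ALGORITHM 4.3.** Line Step. Take $p=\min\{T,\Delta/\|d\|\}\,d$.

**ALGORITHM 4.4.** Indefinite Line Step. If $\omega\Delta>\|g\|$, take $p=\Delta v$. Otherwise take the Line Step.

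By Lemma 4.2, the Line Step satisfies Conditions 4–6 with $c=1/24$, $\theta=1/2$ and $\Lambda=18$. When $\omega\Delta>\|g\|$, the step $\Delta v$ has

$$\operatorname{pred}(p)\ge\tfrac12\omega\Delta^2\ge\tfrac12\|g\|\Delta,\qquad\|g+Bp\|\le2\omega\Delta .$$

Hence Algorithm 4.4 satisfies Conditions 4–7 with the same constants.

Consequently, Algorithm 2.1 with the Line Step and no Newton rule is a line search method to which Theorem 2.2(I) applies, with all function evaluations counted. With Algorithm 4.4 and the Newton rule, all three parts of the theorem apply. The trial steps from a given iterate then lie in the span of $d$ and $v$, or of $d$ and $B^{-1}g$, whatever the radius.

In these methods the radius still carries information from one iterate to the next. If only the iterations are counted, that information can be discarded.

**THEOREM 4.5.** *Let $f$ be bounded below and satisfy (1.2). Let $x_{k+1}=x_k+t_kd_k$, where $d_k,T_k$ are given by Algorithm 4.1 for $(g_k,H_k)$. Suppose that $t=t_k\in(0,T_k]$ satisfies the Armijo test*

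$$f(x_k+td_k)\le f_k+\tfrac14t\,g_k^Td_k. \tag{4.2}$$

*Suppose also that either $t_k=T_k=1$, or $2t_k\le T_k$ and $t=2t_k$ fails the test. Then, for every $\varepsilon>0$, we have $\|g_k\|\le\varepsilon$ for some*

$$k\le1+C\Big(FM^{1/(1+\nu)}\varepsilon^{-(2+\nu)/(1+\nu)}+\ln^+\frac{\|g_0\|}{\varepsilon}\Big),$$

*where $C$ is an absolute constant.*

When $T_k=1$, halving from $t=1$ finds such a $t_k$. When $T_k=\infty$, halving or doubling from any starting value does so, because $f$ is bounded below.

*Proof.* Rescale as before so that $M=\varepsilon=1$, and suppose $\|g_k\|>1$ for $k\le N$. Let $p=td_k$ with $t\le T_k$ and $\|p\|\le1/48$. By (2.2) and (4.1),

$$f_k-f(x_k+p)\ge-\tfrac12g_k^Tp-\tfrac1{48}\|p\|\ge-\tfrac14g_k^Tp .$$

So every such $p$ passes (4.2).

A step of length $s_k<1/96$ must therefore have $t_k=T_k=1$. For such a step,

$$\|g_{k+1}\|\le\tfrac12\|g_k\|+s_k^{1+\nu}\le\tfrac34\|g_k\|.$$

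Every other step has $\operatorname{ared}_k\ge s_k/48\ge1/4608$, so there are $O(F)$ of them. For these steps, (2.2) and (4.1) give

$$\|g_{k+1}\|\le18\operatorname{pred}_k/s_k+s_k^{1+\nu}\le18\operatorname{ared}_k/s_k+19s_k^{1+\nu}.$$

Since $1/96\le s_k\le48\operatorname{ared}_k$, it follows that $\ln\|g_{k+1}\|=O(\operatorname{ared}_k)$.

Thus the positive quantity $\ln\|g_k\|$ rises by $O(F)$ in total, and falls by at least $\ln(4/3)$ at each step shorter than $1/96$. Hence $N=O(F+\ln\|g_0\|)$. □

For convex $f$ with $\nu=1$, the same line search attains the $O(k^{-2})$ rate that Nesterov and Polyak [2006] proved for cubic regularization.

**COROLLARY 4.6.** *In Theorem 4.5, suppose also that $f$ is convex and that $\{x:f(x)\le f_0\}$ lies within distance $R$ of a minimizer. Then $f_k-\inf f\le\varepsilon$ after at most*

$$C(MR^{2+\nu}/\varepsilon)^{1/(1+\nu)}+O(\ln^2(1/\varepsilon))$$

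*iterations as $\varepsilon\to0$. Here $C$ is absolute, and the constant in the last term depends on $f$ and $x_0$.*

*Proof.* Let $G$ bound $\|g\|$ on the level set. Convexity gives $f_k-\inf f\le R\|g_k\|$. Apply Theorem 4.5 with tolerance $\delta/R$, starting from an iterate whose gap is at most $2\delta$. The gap falls to $\delta$ within

$$O\big((MR^{2+\nu}/\delta)^{1/(1+\nu)}+1+\ln^+(GR/\delta)\big)$$

iterations. Sum this over the values $\delta=2^j\varepsilon<F$, $j\ge0$. □

## 5. An implementation by conjugate gradients.

Conditions 4 and 5 can also be met with no shift and no factorization. We state the Steihaug–Toint step with two alternative stopping tests. The forcing term $\theta\in(0,1)$ is held constant.

**ALGORITHM 5.1.** Conjugate Gradient Step. Set $w_0=0$, $r_0=g$ and $q_0=-g$. For $j=0,1,\dots$:

1. If $q_j^TBq_j>0$, put $\alpha_j=\|r_j\|^2/q_j^TBq_j$. If $q_j^TBq_j\le0$ or $\|w_j+\alpha_jq_j\|\ge\Delta$, return the point $w_j+\tau q_j$, $\tau>0$, of norm $\Delta$.
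2. Put $w_{j+1}=w_j+\alpha_jq_j$ and $r_{j+1}=r_j+\alpha_jBq_j$. If $r_{j+1}=0$, return $w_{j+1}$.
3. *Classical test:* if $\|r_{j+1}\|\le\theta\|g\|$, return $w_{j+1}$.

   *Averaged test:* if $\sigma_{j+1}\le\theta\|g\|$, return $\bar w_{j+1}$, where
$$\sigma_l^{-2}=\sum_{i\le l}\|r_i\|^{-2},\qquad\bar w_l=\sigma_l^2\sum_{i\le l}\|r_i\|^{-2}w_i .$$
4. Put $q_{j+1}=-r_{j+1}+(\|r_{j+1}\|^2/\|r_j\|^2)q_j$.

The average $\bar w_l$ needs only one additional stored vector. It is the minimum residual iterate, a relation that goes back to Hestenes and Stiefel [1952]. Hanke [1995] uses a stopping test of this kind for ill-posed linear equations, and Dahito and Orban [2019] study minimum residual steps in trust region methods.

We use the standard properties of conjugate gradients. The residuals $r_i=g+Bw_i$ are mutually orthogonal. The matrix $B$ is positive definite on the span of $r_0,\dots,r_{l-1}$ whenever $w_l$ has been computed, and $w_l$ minimizes the model there.

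Put $P_i=\operatorname{pred}(w_i)$, and let $\beta>0$ satisfy $\|B\|\le\beta$. Comparing $w_{i+1}$ with $w_i-r_i/\beta$, and using the optimality of $w_i$, gives

$$P_{i+1}-P_i\ge\frac{\|r_i\|^2}{2\beta},\qquad P_i=-\tfrac12g^Tw_i\le\tfrac12\|g\|\Delta . \tag{5.1}$$

The recurrence for the directions gives $q_j=-\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$. Hence $\|q_j\|=\|r_j\|^2/\sigma_j$ and $-r_j^Tq_j=\|r_j\|^2$. For each $\tau$ used by the algorithm, moving from $w_j$ to $w_j+\tau q_j$ lowers the model by at least

$$\tfrac12\tau\|r_j\|^2=\tfrac12\sigma_j\|\tau q_j\|.$$

Since $\sigma_j$ is decreasing, every point $w$ on segment $j$ of the path satisfies

$$\operatorname{pred}(w)\ge\tfrac12\sigma_j\|w\|. \tag{5.2}$$

**LEMMA 5.2.** *Let $p$ be returned by Algorithm 5.1, with $g\ne0$ and $\|B\|\le\beta$. With either test, $p$ satisfies Condition 5.*

(i) *With the classical test,*

$$\operatorname{pred}(p)\ge\min\Big\{\frac\theta2\|g\|\,\|p\|,\ \Big(\frac{\theta^4\|g\|^4\|p\|^2}{16\beta}\Big)^{1/3}\Big\},\qquad\operatorname{pred}(p)\ge\frac{\theta\|g\|\,\|p\|}{2\sqrt n}.$$

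(ii) *With the averaged test, Condition 4 holds with $c=\theta/2$. The number of products with $B$ is at most*

$$2+L+\frac2\theta\Big(\frac{\beta\|p\|L}{\|g\|}\Big)^{1/2},\qquad L=\max\Big\{1,\ln\frac{\beta\Delta}{\|g\|}\Big\}.$$

*Proof.* Orthogonality gives $\|g+B\bar w_l\|=\sigma_l$, so Condition 5 holds with both tests. Let $j$ be the index of the last pass through the loop.

In (i), $\|r_i\|>\theta\|g\|$ for all $i\le j$. By (5.1) and (5.2),

$$\operatorname{pred}(p)\ge\frac{\theta\|g\|\,\|p\|}{2\sqrt{j+1}},\qquad\operatorname{pred}(p)\ge\frac{j\theta^2\|g\|^2}{2\beta}.$$

If $j=0$, the first assertion is immediate. If $j\ge1$, multiply the square of the first inequality by the second, and use $j+1\le2j$. The other assertion follows from $j+1\le n$.

In (ii), $\sigma_j>\theta\|g\|$. By (5.2), every point $w$ of the path has $\operatorname{pred}(w)\ge\frac\theta2\|g\|\,\|w\|$. The function $\operatorname{pred}(w)-\frac\theta2\|g\|\,\|w\|$ is concave on the span of the computed iterates. So the same inequality holds for their convex combination $\bar w_{j+1}$. This proves Condition 4.

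There are $j+1=J+2$ products, where $J=j-1$, and we may assume $J\ge L$. Consider the weighted mean

$$W=\sigma_J^2\sum_{i\le J}\|r_i\|^{-2}P_i .$$

We claim that $W\le\|g\|\,\|p\|$. For a boundary step this follows from (5.1). For an interior step, the monotonicity of $P_i$ and concavity give $W\le\operatorname{pred}(p)$. Also $\operatorname{pred}(p)\le\|g\|\,\|p\|$, because $p^TBp\ge0$. This proves the claim.

Now put $z_i=\ln(P_{i+1}/P_i)$ for $1\le i\le J$. By (5.1), $\sum z_i=\ln(P_j/P_1)\le L$. The function $1/(e^z-1)$ is convex and decreasing for $z>0$, and $e^z-1\le2z$ on $[0,1]$. Using (5.1) again,

$$W\ge\frac{\theta^2\|g\|^2}{2\beta}\sum_{i=1}^J\frac1{e^{z_i}-1}\ge\frac{\theta^2\|g\|^2}{2\beta}\,\frac{J}{e^{L/J}-1}\ge\frac{\theta^2\|g\|^2J^2}{4\beta L}.$$

The two bounds on $W$ give the stated bound on $J$. □

**THEOREM 5.3.** *Let $f$ be bounded below, satisfy (1.2) with $\nu=1$, and have $\|H(x)\|\le\beta$ for all $x$. Apply Algorithm 2.1 without the Newton rule, using Algorithm 5.1 for the step. Let $0<\varepsilon\le1/2$.*

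I. *With the classical test, the number of trials needed to reach $\|g_k\|\le\varepsilon$ is*

$$O\big(\min\{\varepsilon^{-12/7},\,n^{3/4}\varepsilon^{-3/2}\}\ln(1/\varepsilon)\big).$$

II. *With the averaged test, the number of trials is $O(\varepsilon^{-3/2}\ln(1/\varepsilon))$. The total number of Hessian-vector products is $O\big(\varepsilon^{-7/4}\sqrt{\ln(1/\varepsilon)}\big)$.*

*The constants depend only on $M,\beta,F,\Delta_0,\theta,\eta$.*

*Proof.* Since $\inf f\le f(x_k-g_k/\beta)\le f_k-\|g_k\|^2/(2\beta)$, we have

$$\varepsilon<\|g_k\|\le(2\beta F)^{1/2} \tag{5.3}$$

until the tolerance is met.

*Proof of I.* Suppose that $\ell,\pi>0$ have the following properties.

- $\ell\le\Delta_0$ and $M\ell^2\le(1-\theta)\varepsilon/2$.
- Every trial with $s_k\le2\ell$ is accepted.
- Every trial with $s_k\ge\ell$ has $\operatorname{pred}_k\ge\pi$.

Then $\Delta_k\ge\ell$ throughout, and at most $F/(\eta\pi)$ accepted steps have $s_k\ge\ell$. Only these steps can double the radius. The number of rejections therefore exceeds their number by at most $\log_2(\Delta_0/\ell)$.

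Any other accepted step is interior. By Condition 5 and (2.2), it multiplies $\|g_k\|$ by at most $(1+\theta)/2$. By (5.3), only $O(\ln(1/\varepsilon))$ such steps can occur without an intervening accepted step of length at least $\ell$. The total number of trials is thus

$$O\big((1+1/\pi)\ln(1/\varepsilon)+\ln(\Delta_0/\ell)\big).$$

The first bound in Lemma 5.2(i) gives

$$\operatorname{pred}_k\ge c'\min\{\varepsilon s_k,\ \varepsilon^{4/3}s_k^{2/3}\}$$

for a constant $c'>0$. A trial is accepted if $Ms_k^3\le(1-\eta)\operatorname{pred}_k$. We may therefore take $\ell$ to be a small constant multiple of $\varepsilon^{4/7}$, with $\pi$ of order $\varepsilon^{12/7}$. Using the second bound instead, we may take $\ell$ to be a small constant multiple of $n^{-1/4}\varepsilon^{1/2}$, with $\pi$ of order $n^{-3/4}\varepsilon^{3/2}$.

*Proof of II.* Use the scaling and the four classes from the proof of Theorem 2.2, with $\rho=(\varepsilon/M)^{1/2}$. After scaling, $E=O(\varepsilon^{-3/2})$, while $\beta$ and $\Delta_0$ are $O(\varepsilon^{-1/2})$. There are no Newton trials, so the estimates for the four classes also cover the trial that reaches the tolerance.

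The number of trials that are not short was shown to be $O(E)$ without Condition 6. By (2.8) and (5.3), each run of consecutive short trials has length $O(\ln(1/\varepsilon))$. This gives the bound on trials.

By (2.6), all radii are $O(\Delta_0+E)$, so $L=O(\ln(1/\varepsilon))$ in Lemma 5.2(ii). We claim that

$$\sum_k(s_k/\|g_k\|)^{1/2}=O(E+\Delta_0^{1/2}). \tag{5.4}$$

Recall that $\|g_k\|>1$. Long and initial trials contribute $O(E)$, by (2.6) and the count of initial trials. Within a run of short trials, $s_k<1$ and the gradient norms decrease geometrically while remaining above 1. So each run contributes $O(1)$, and there are $O(E)$ runs.

A rejection contributes at most $\Delta_k^{1/2}$, and it lowers $\Delta^{1/2}$ by a fixed fraction of that amount. The quantity $\Delta^{1/2}$ rises only at long or initial trials, and then by at most $s_k^{1/2}$. Rejections therefore contribute $O(\Delta_0^{1/2}+E)$, which proves (5.4).

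Summing the bound of Lemma 5.2(ii), the number of products is

$$O\big(\varepsilon^{-3/2}\ln^2(1/\varepsilon)\big)+O\big(\varepsilon^{-1/4}\sqrt{\ln(1/\varepsilon)}\;\varepsilon^{-3/2}\big)=O\big(\varepsilon^{-7/4}\sqrt{\ln(1/\varepsilon)}\big).\qquad\square$$

The exponents in part II are those that Curtis, Robinson, Royer and Wright [2021] obtain by regularizing the subproblem with an accuracy-dependent shift. Their method also gives second order guarantees, which Theorem 5.3 does not. We do not know whether the exponent $12/7$ in part I is sharp.
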